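# The Limits of Linear Moment Conditions for Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral and rank-breaking estimators for the Plackett-Luce model solve an exactly identified system of linear moment conditions. We show that, for full rankings of $m\ge3$ alternatives, no such system stays within a constant factor of the maximum likelihood estimator over the whole parameter space. The comparison is by asymptotic variance, for the worst contrast of the log-parameters. More generally, an exactly identified system of polynomial moment conditions has bounded loss only if its degrees sum to at least $(m^2+4m-6)/6$. This is tight within a factor of 6. Over-identification removes the obstruction: we construct $2m-2$ linear conditions whose loss is bounded by a non-explicit constant that does not depend on the parameters.

## 1 Introduction

Rank aggregation often involves alternatives of very different quality, and a good estimator should compare two weak alternatives as reliably as the data permit. Under the Plackett-Luce model (PL), the maximum likelihood estimator (MLE) does so in large samples, but it requires solving nonlinear equations.

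Azari Soufiani, Chen, Parkes and Xia [1], building on Rank Centrality [15], proposed generalized method-of-moments (GMM) estimators that need only linear equations. Each ranking contributes a matrix, and the estimate is a null vector of the average matrix. Later work characterized the consistent ways of breaking a ranking into pairs [2] and introduced weights [11, 14].

Particular estimators of this kind are known to lose information. For pairwise data, Chen, Gao and Zhang [4] and Gao, Shen and Zhang [7] showed that Rank Centrality is less accurate than the MLE, and Chen [5] discussed its difficulties at large dynamic range. Maystre and Grossglauser [14] and Fan et al. [6] recovered efficiency by rebuilding the matrix with weights taken from an earlier estimate. These results concern specific Markov chains and their reweightings. They leave open whether a better fixed matrix, possibly signed and depending on the whole ranking, could be efficient up to a constant.

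**Our Contributions.** We answer this question for full rankings, with $m\ge 3$ fixed and the sample size tending to infinity.

Our main result is a degree lower bound. If an exactly identified polynomial GMM has bounded efficiency loss, then its total degree is at least $(m^2+4m-6)/6$, whereas a linear system has total degree $m-1$. Below this threshold the loss grows at least as a power of the dynamic range, with an exponent depending on $m$. This holds even if the range is known in advance. The familiar full-breaking pseudo-likelihood shows that the threshold has the right order.

We then show that linear conditions suffice once their number is doubled. Our construction uses two conditions per position and reads the data once. Its loss is bounded over the whole parameter space, although we do not estimate how the bound depends on $m$.

Our criterion is the worst contrast of the log-parameters. It differs from the mean squared error of the normalized parameters used in [1], which gives little weight to weak alternatives. We claim no lower bound for that error.

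The lower bound uses initial forms and Newton polytopes, which are standard in tropical geometry [13]. The closest algebraic work we know is by Kobayashi and Wynn [12]. They reduce the degree of efficient estimating equations by allowing the equations to be nonlinear in the sample averages. GMM conditions are themselves sample averages, and under that constraint we show that such a reduction is impossible for exactly identified systems under PL.

## 2 Preliminaries

The alternatives are $[m]=\{1,\dots,m\}$, and the data $D$ consist of $n$ independent rankings. For a ranking $d=(d_1,\dots,d_m)$, listed from best to worst, let $S_k=\{d_k,\dots,d_m\}$ and $T_k=\{d_1,\dots,d_k\}$. For a vector $a$, write $a(S)=\sum_{i\in S}a_i$. Under PL,
$$\Pr(d)=\prod_{k<m}\frac{\gamma_{d_k}}{\gamma(S_k)}.$$
The parameter $\gamma$ is a positive vector up to scale, so the parameter space $\Omega$ is an open simplex. Let $\Omega_\kappa$ be its subset where $\max_i\gamma_i/\min_i\gamma_i\le\kappa$. Let $X_{ij}$ indicate that $i$ precedes $j$, so that $EX_{ij}=\gamma_i/(\gamma_i+\gamma_j)$.

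The score for moving $\log\gamma$ in direction $v\in\mathbb R^m$ is
$$s_v=\sum_{k<m}s_{v,k},\qquad s_{v,k}=v_{d_k}-\sum_{j\in S_k}\frac{v_j\gamma_j}{\gamma(S_k)}.$$
The $s_{v,k}$ are martingale differences, and
$$E[s_{a,k}s_{v,k}\mid d_1,\dots,d_{k-1}]=\sum_{\{i,j\}\subseteq S_k}\frac{\gamma_i\gamma_j}{\gamma(S_k)^2}(a_i-a_j)(v_i-v_j).\tag{1}$$

**Definition 1.** A *moment system* is a function $g(d,\gamma)\in\mathbb R^q$, polynomial in $\gamma$, such that $E_\gamma g(d,\gamma)=0$ for all $\gamma\in\Omega$. We homogenize each coordinate using $\sum_i\gamma_i=1$. Let $V_\gamma$ be the span of the coordinates, viewed as functions of $d$. The system is *exactly identified* if $\dim V_\gamma\le m-1$ for every $\gamma$. Its *total degree* $\deg g$ is the sum of the $m-1$ largest degrees of its coordinates.

The dependence on $d$ is unrestricted. GMM minimizes $\bar g^TW\bar g$, where $\bar g$ is the average of $g$ over $D$ and $W$ is a weight matrix.

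**Definition 2.** Let $\Pi_\gamma$ be the orthogonal projection onto $V_\gamma$ in $L^2(\Pr)$. The *loss* of $g$ is
$$\Lambda_g(\gamma)=\sup_{v\text{ nonconstant}}\frac{\|s_v\|^2}{\|\Pi_\gamma s_v\|^2}.$$

The numerator is the Fisher information. Since $E[\partial_vg]=-E[gs_v]$, the denominator is the inverse asymptotic covariance of optimally weighted GMM [10], as a quadratic form in $v$. Hence $\Lambda_g$ is the largest ratio of the GMM variance to the MLE variance among contrasts of $\log\gamma$.

**Example 1.** Let $P(d)$ be any $m\times m$ matrix whose columns sum to zero, and let $P(D)$ be its average over the data. If the solution of $P(D)\gamma=0$ is consistent, then $g=P(d)\gamma$ is an exactly identified moment system of total degree $m-1$. This covers all consistent breakings in [1], the first iteration of Luce spectral ranking [14], and the fixed-weight spectral estimators of [6] applied to full rankings.

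**Example 2.** For the full breaking, $a^Tg=\sum_k\gamma(S_k)s_{a,k}$. Take $\gamma=(\kappa,1,1)$ and $h=g_2-g_3$. By (1),
$$E[hs_v]=\frac{2\kappa+1}{\kappa+1}(v_2-v_3),\qquad Eh^2=\frac{2\kappa^2+14\kappa+8}{\kappa+2}.$$
The asymptotic variance for $\log(\gamma_2/\gamma_3)$ therefore grows like $\kappa/2$. Simply counting how often 2 precedes 3 gives variance 4.

## 3 Moment Conditions with Bounded Loss for the Plackett-Luce Model

This section states the results. Complete proofs are in the supplementary materials.

### 3.1 Exactly Identified Systems

Let $r_m=(m^2+4m-6)/6$.

**Theorem 1.** *Let $m\ge3$, and let $g$ be an exactly identified moment system. If $\Lambda_g$ is bounded outside a null subset of $\Omega$, then $\deg g\ge r_m$. In particular, some coordinate of $g$ has degree greater than $(m+4)/6$.*

The proof needs only a weaker hypothesis: each $\log(\gamma_i/\gamma_j)$ is estimated within a constant factor of the variance obtained by counting $X_{ij}$. Thus every exactly identified system of lower degree fails, for some pair, in the way seen in Example 2.

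The argument associates a lattice polytope with any system of bounded loss. A sign obstruction for three alternatives forces this polytope to have a nontrivial face wherever three alternatives are tied. Averaging over all such ties bounds the degree.

**Corollary 1.** *For each $m\ge3$ there are $c,\rho>0$, depending only on $m$, such that every exactly identified moment system with $\deg g<r_m$ satisfies*
$$\operatorname*{ess\,sup}_{\gamma\in\Omega_\kappa}\Lambda_g(\gamma)\ge c\kappa^\rho\qquad\text{for all }\kappa>1.$$

The corollary applies to every estimator in Example 1, including those tuned to $\kappa$.

### 3.2 Tightness

The full-breaking pseudo-likelihood [8, 9] equates Borda scores with their expectations. Its moment functions are $\sum_{j\ne i}(X_{ij}-EX_{ij})$. They sum to zero, and each has degree $m-1$ after its denominators are cleared.

**Proposition 1.** *This exactly identified system has total degree $(m-1)^2$ and loss at most $m$ at every $\gamma\in\Omega$.*

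Both bounds in Theorem 1 are therefore tight within a factor of 6.

### 3.3 Over-identified Linear Systems

For each position $k<m$ and alternative $i$, draw $a^k_i$ uniformly from $(2i,2i+1)$ and $b^k_i$ uniformly from $(0,1)$, all independently. These numbers are drawn once, before the data are seen. For a $k$-set $T$, let
$$\phi_k(T)=\big(a^k(T),\ a^k(T)^2+b^k(T)\big)\in\mathbb R^2 .$$
Writing $+$ and $-$ for insertion and deletion of an element, define
$$g^k(d,\gamma)=\sum_{j\notin T_k}\big[\phi_k(T_k)-\phi_k(T_k-d_k+j)\big]\gamma_j,\qquad k<m.\tag{2}$$
Stacking these functions gives $g=P(d)\gamma$, where $P(d)$ has $2m-2$ rows.

**Algorithm 1**

*Input:* full rankings $D$.
*Output:* an estimate of $\gamma$.

1. Compute the average $P(D)$ of the matrices $P(d)$.
2. Minimize $\|P(D)\gamma\|_2^2$ subject to $\sum_i\gamma_i=1$. Sort the entries of the solution as $\tilde\gamma_{(1)}\ge\dots\ge\tilde\gamma_{(m)}$.
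3. If these are positive, minimize again, with weight $1/(\tilde\gamma_{(k)}\tilde\gamma_{(k+1)})$ on the two squared residuals of position $k$. Return the last solution.

**Theorem 2.** *Let $m\ge2$. For almost every draw of $(a,b)$, the linear system (2) satisfies $\sup_{\gamma\in\Omega}\Lambda_g(\gamma)<\infty$. Moreover, the asymptotic covariance of Algorithm 1 is at most $C$ times that of the MLE, where $C$ depends on $m,a,b$ but not on $\gamma$.*

### 3.4 Complexity

With prefix sums, Algorithm 1 uses $O(m^2n+m^3)$ arithmetic operations. Its cost per ranking has the same order as that of the full breaking. Both minimizations use the same $O(m^2)$ stored numbers, so the rankings are read only once.

## 4 Future Work

For $m\ge3$, the least number of linear conditions with bounded loss lies between $m$ and $2m-2$. Its exact value is open. It would also be useful to determine the best exponent in Corollary 1, and to decide whether $O(m)$ linear conditions can have loss polynomial in $m$.

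# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

**Influence functions.** Consider rational functions $\psi_{ij}(d,\gamma)$ that are homogeneous of degree zero in $\gamma$ and satisfy $\psi_{ij}+\psi_{jk}=\psi_{ik}$. Call this family *admissible* if, for some $L<\infty$, all $v$, and every $\gamma\in\Omega$ where it is defined,
$$E\psi_{ij}=0,\qquad E[\psi_{ij}s_v]=v_i-v_j,\qquad E\psi_{ij}^2\le L\frac{(\gamma_i+\gamma_j)^2}{\gamma_i\gamma_j}.\tag{3}$$
For each $(m-1)$-tuple $J$ of rankings, write
$$\det[\psi_{k,k+1}(d)]_{k<m,\ d\in J}=p_J/\Delta .$$
Here the $p_J$ are homogeneous polynomials of a common degree $r$ with no common factor, and $\Delta$ is a homogeneous rational function of degree $r$. The minors are not all zero, by the second condition in (3). We call $r$ the *degree* of the family.

Suppose that $g$ is exactly identified and $\Lambda_g\le L$ almost everywhere. Then, almost everywhere, $\Pi_\gamma$ maps the scores bijectively onto $V_\gamma$. The second condition in (3) therefore determines $\psi_{ij}\in V_\gamma$, and $\psi_{ij}$ is rational by Cramer's rule.

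To check the third condition, write $\psi_{ij}=\Pi_\gamma s_v$ and let $\chi=(X_{ij}-EX_{ij})/\operatorname{Var}X_{ij}$. Then
$$\|\psi_{ij}\|^2=v_i-v_j=E[\chi s_v]\le\|\chi\|\sqrt L\,\|\psi_{ij}\|,$$
and $\|\chi\|^2=(\gamma_i+\gamma_j)^2/(\gamma_i\gamma_j)$. By continuity the family is admissible. Its minors are proportional to those of $m-1$ generically independent coordinates of $g$, so $r\le\deg g$.

It remains to prove that **every admissible family on $m\ge3$ alternatives has degree $r\ge r_m$.**

**Growth exponents.** Let $F$ be a nonzero rational function and let $\theta\in\mathbb R^m$. Along the curve $\gamma_i=\xi_it^{\theta_i}$, with $\xi>0$ generic and $t\to\infty$,
$$F(\gamma)\sim t^{\tau F(\theta)}\,(\operatorname{in}_\theta F)(\xi).$$
For a polynomial, $\tau F(\theta)$ is the maximum of $\langle\alpha,\theta\rangle$ over its exponents $\alpha$, and $\operatorname{in}_\theta F$ is the sum of the maximizing terms. For a quotient, subtract the exponents and divide the initial forms. Set $\tau0=-\infty$.

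Thus $\tau F$ is continuous and piecewise linear with integer gradients, and it is convex if $F$ is a polynomial. For small $u$,
$$\tau F(\theta+u)=\tau F(\theta)+\tau(\operatorname{in}_\theta F)(u).\tag{4}$$

Let $\lambda_d(\theta)=-\tau\Pr(d)=\sum_k(\max_{j\in S_k}\theta_j-\theta_{d_k})$. The variance bound in (3) gives
$$2\,\tau\psi_{ij}(d)\le|\theta_i-\theta_j|+\lambda_d(\theta).\tag{5}$$

A ranking $\sigma$ defines *gaps* $\eta_k=\theta_{\sigma_k}-\theta_{\sigma_{k+1}}$ and a *chamber* $C_\sigma=\{\theta:\eta_k\ge0\text{ for all }k\}$. Put $\psi_k=\psi_{\sigma_k\sigma_{k+1}}$, and let $\sigma^k$ be $\sigma$ with positions $k$ and $k+1$ exchanged. Let $p_\sigma$ be $p_J$ for $J=(\sigma^1,\dots,\sigma^{m-1})$.

On $C_\sigma$ we have $\lambda_d=\sum_kn_k(d)\eta_k$. Here $n_k(d)$ counts the alternatives outside $\{\sigma_1,\dots,\sigma_k\}$ that precede some member of this set in $d$. In particular, $\lambda_{\sigma^k}=\eta_k$.

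Call $\theta\in C_\sigma$ *general* if its nonzero gaps are linearly independent over $\mathbb Q$. The exponent of a nonzero function of degree zero is an integer combination of gaps. Hence, at a general point,
$$\tau\psi_{ij}(d)\ne(\eta_k+\eta_l)/2\quad\text{if }k\ne l\text{ and }\eta_k+\eta_l>0.\tag{6}$$

**Lemma 1.** *On $C_\sigma$ we have $\tau\psi_k(\sigma^k)=\eta_k$. Along the curves of a general interior point of $C_\sigma$,*
$$p_\sigma/\Delta\sim(-1)^{m-1}\operatorname{sgn}(\sigma)\,\gamma_{\sigma_1}/\gamma_{\sigma_m}.\tag{7}$$

*Proof.* Take an interior $\theta$, and let $v$ be the indicator of $\{\sigma_1,\dots,\sigma_k\}$. By (3),
$$\sum_d\Pr(d)s_v(d)\psi_k(d)=1.$$
By (5), the term for $d$ has exponent at most $(\eta_k-\lambda_d)/2+\tau s_v(d)$.

If $n_k(d)=0$, the formula for the score gives $\tau s_v(d)\le-\eta_k$. If $n_k(d)\ge1$ and $d\ne\sigma^k$, then $\lambda_d>\eta_k$, while $s_v$ is bounded. In both cases the term tends to zero.

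For the remaining term, $s_v(\sigma^k)\to-1$ and $\Pr(\sigma^k)\sim\gamma_{\sigma_{k+1}}/\gamma_{\sigma_k}$. Therefore $\psi_k(\sigma^k)\sim-\gamma_{\sigma_k}/\gamma_{\sigma_{k+1}}$. The first claim follows, and it extends to the boundary by continuity.

At a general interior point, (5) and (6) give $\tau\psi_k(\sigma^l)<(\eta_k+\eta_l)/2$ for $k\ne l$. So the diagonal term dominates $\det[\psi_k(\sigma^l)]$. The change of basis from $(\psi_{k,k+1})$ to $(\psi_k)$ has determinant $\operatorname{sgn}(\sigma)$, which proves (7). ∎

Define the *profile* of the family by
$$f(\theta)=\tau\Delta(\theta)+\max_i\theta_i-\sum_i\theta_i.$$
By (7) and continuity,
$$f=\tau p_\sigma-\sum_{k<m}\theta_{\sigma_k}\quad\text{on }C_\sigma.\tag{8}$$
Thus $f$ is convex on each chamber. Taking $i$ last in $\sigma$, and using homogeneity, we also get
$$f(-e_i)\le0,\qquad f(\theta+c\mathbf 1)=f(\theta)+c(r-m+1).\tag{9}$$

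We next examine the walls between chambers. The $\eta_l$ remain the linear forms defined by $\sigma$, also outside $C_\sigma$.

**Lemma 2.** *Let $\theta\in C_\sigma$ have $\eta_k=0$ and all other gaps positive. At $\theta+\delta e_{\sigma_{k+1}}$, for small $\delta>0$, we have $\tau\psi_l(\sigma^l)-\eta_l\le0$ for every $l\ne k$. For $l=k-1$ this difference is at most $-\delta$.*

*Proof.* Relabel so that $\sigma$ is the identity. The difference vanishes at $\delta=0$ by Lemma 1, so for small $\delta$ it is a fixed integer multiple of $\delta$.

If $l\ne k-1$, then $\lambda_{\sigma^l}=\eta_l+\delta$. By (5) the difference is at most $\delta/2$, and hence at most $0$.

If $l=k-1$, then $\lambda_{\sigma^l}=\eta_l$. Apply (5) to both terms of $\psi_l=\psi_{k-1,k+1}-\psi_{k,k+1}$. This gives
$$\tau\psi_l(\sigma^l)\le\max\{\eta_l-\delta/2,\ (\eta_l+\delta)/2\}=\eta_l-\delta/2.$$
By integrality, the difference is at most $-\delta$. ∎

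We will use the following gluing fact. Suppose a continuous piecewise linear function is convex on each chamber. Suppose also that, at a dense set of points of each wall, its slope along some transversal line does not decrease. Then the function is convex. Indeed, a generic segment crosses walls only where there are two local linear pieces, and the sign of the kink between them does not depend on the transversal.

**Lemma 3.** *Let $\theta^0$ be general, constant on a set $B$ with $|B|\ge2$, and without other ties. Then there is an admissible family on $B$ whose profile $f_B$ makes*
$$h(u)=f(\theta^0+u)-f_B(u),\qquad u\in\mathbb R^B,$$
*convex near $0$.*

*Proof.* All limits and initial forms are taken at $\theta^0$. For a ranking $\pi$ of $B$, let $\hat\pi$ be its extension that sorts $\theta^0$ in decreasing order.

*The family on $B$.* For $i,j\in B$, (5) shows that $\psi^B_{ij}(\pi)=\lim\psi_{ij}(\hat\pi)$ exists. It is either zero or an initial form. Since $\theta^0$ is general, two monomials with the same degree and the same $\theta^0$-weight have the same exponents outside $B$. So $\psi^B_{ij}$ is a rational function of $\xi_B$ alone, of degree zero.

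The probability of $\hat\pi$ converges to the PL probability of $\pi$ under $\xi_B$. The same holds for the scores in directions supported on $B$. All other rankings have vanishing probability. By Cauchy–Schwarz and the variance bound, their contribution to the first two expectations in (3) vanishes. Hence $\psi^B$ is admissible. Write its minors as $p^B_J/\Delta^B$.

*A polynomial factor.* Fix $\pi$ and put $\sigma=\hat\pi$. Let $K$ index the gaps that vanish at $\theta^0$. For a $(|B|-1)$-tuple $J$ of rankings of $B$, form the matrix with rows $\psi_k$ and with columns $\hat J$ and $\sigma^l$, $l\notin K$. Divide row $k$ by $t^{\eta_k/2}$ and column $\sigma^l$ by $t^{\eta_l/2}$.

By (5), (6) and Lemma 1, this matrix has a block diagonal limit. One block has determinant $\pm p^B_J/\Delta^B$, and the others are the scalars $\operatorname{in}\psi_l(\sigma^l)$. Put
$$F_\pi=\frac{\operatorname{in}\Delta}{\Delta^B}\prod_{l\notin K}\operatorname{in}\psi_l(\sigma^l).$$
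Then $\pm F_\pi p^B_J$ is the limit of one of the polynomials $p_{J'}$, rescaled by a power of $t$. Such a limit is a polynomial in $\xi$. This holds for every $J$, and the $p^B_J$ have no common factor. So $F_\pi$ is a nonzero polynomial.

*Convexity.* Let $\iota=1$ if some alternative lies above $B$ in $\theta^0$, and let $\iota=0$ otherwise. For small $u$,
$$h(u)=\tau\Delta(\theta^0+u)-\tau\Delta^B(u)-\iota\max_{i\in B}u_i+\text{const}.$$
Define
$$R_\pi(u)=\sum_{l\notin K}\big[\tau\psi_l(\sigma^l)-\eta_l\big](\theta^0+u)+\iota\big(\max_{i\in B}u_i-u_{\pi_1}\big).$$
By (4), $h+R_\pi$ equals $\tau F_\pi$ plus an affine function, so it is convex. By Lemma 1, $R_\pi=0$ on $C_\pi$ near $0$. Hence $h$ is convex there.

Now start in the relative interior of the wall $\eta_k=0$ of $C_\pi$, where $k\in K$, and move by $\delta e_{\sigma_{k+1}}$. The last term of $R_\pi$ is zero unless $\iota=1$ and $k$ is the first position of $B$. In that case it equals $\delta$, and the sum contains the index $l=k-1$. In both cases Lemma 2 gives $R_\pi\le0$.

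Along this transversal, $h+R_\pi$ is therefore a local convex minorant of $h$ that touches it at the wall. So the slope of $h$ does not decrease there, and the gluing fact applies. ∎

On two alternatives, (3) forces $\psi_{12}=\chi$. Then $\Delta=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ up to a constant, and the profile is zero. Lemma 3 with $|B|=2$, together with (8) and the gluing fact, now shows that **every profile is convex.**

**Lemma 4.** *The profile of an admissible family on three alternatives is not linear.*

*Proof.* Suppose that $f=\langle\alpha,\theta\rangle$. The vector $\alpha$ is integral, and it is nonnegative by (9).

*Step 1: the degree is two.* At $\theta=-e_i$ we have $\tau\Delta=-\alpha_i-1$. The gaps sum to 1 and every $\lambda_d\le1$, so (5) gives $\tau(p_J/\Delta)\le3/2$. By integrality $\tau p_J\le-\alpha_i$, which means that $\gamma_i^{\alpha_i}$ divides every $p_J$. Hence $\alpha=0$. It follows that $r=2$ and $\tau\Delta=\sum_i\theta_i-\max_i\theta_i$.

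*Step 2: the form of the minors.* For a ranking $xyz$ of sign $\varepsilon$ and a function $h$ of rankings, put
$$M_x(h)=\frac{\gamma_yh(xyz)+\gamma_zh(xzy)}{\gamma_y+\gamma_z},\qquad Z_x(h)=\varepsilon\,\frac{h(xzy)-h(xyz)}{\gamma_y+\gamma_z}.$$
Both are unchanged when $y$ and $z$ are exchanged, and
$$h(xyz)=M_x(h)-\varepsilon\gamma_zZ_x(h).\tag{10}$$

Suppose $h$ has mean zero and its values are homogeneous polynomials of a common degree. Then $\sum_x\gamma_xM_x(h)=0$. The three denominators are distinct, so each $M_x(h)$ is a polynomial. By (10), each $Z_x(h)$ is also a polynomial, of degree one less.

For two linear functionals $U,U'$, define
$$[U,U']=\Delta\,\big(U(\psi_{12})U'(\psi_{23})-U'(\psi_{12})U(\psi_{23})\big).$$
On evaluations at rankings, this bracket gives the quadrics $p_J$. It has mean zero in each argument. Applying the previous paragraph to each argument shows that $[M_x,M_y]$ is quadratic, $[M_x,Z_y]$ is linear, and $[Z_x,Z_y]$ is constant.

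The relation $\sum_x\gamma_x[M_x,\cdot]=0$ implies
$$([M_2,M_3],[M_3,M_1],[M_1,M_2])=\ell\cdot(\gamma_1,\gamma_2,\gamma_3)$$
for a linear form $\ell$. Since $M_y(h)=E[h\mid d_1=y]$, we have $\Pr(d_1=y)M_y(h)^2\le Eh^2$. At $\theta=e_1$ and for $y\in\{2,3\}$, (3) then gives $\tau M_y(\psi_{12})\le1$ and $\tau M_y(\psi_{23})\le1/2$. Also $\tau\Delta(e_1)=0$. So $\gamma_1\ell$ has exponent at most $3/2$, and $\ell$ does not involve $\gamma_1$. By symmetry, $\ell=0$.

The Plücker identity now reads
$$[M_x,Z_i][M_y,Z_j]-[M_x,Z_j][M_y,Z_i]=[M_x,M_y][Z_i,Z_j]=0.$$
Thus the three vectors $Y_j=([M_x,Z_j])_x$ are parallel at every $\gamma$. Each is linear in $\gamma$ and orthogonal to $\gamma$, so $Y_j=w_j\times\gamma$ for a constant vector $w_j$. Since $Y_i\times Y_j=\pm\det(w_i,w_j,\gamma)\gamma$, the $w_j$ are parallel. Consequently
$$[M_y,Z_x]=c_x(A\gamma)_y$$
for constants $c_x$ and a constant skew-symmetric matrix $A$.

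*Step 3: $\Delta$ takes both signs.* For $\sigma=xyz$, (10) gives
$$p_\sigma=[M_y+\varepsilon\gamma_zZ_y,\ M_x+\varepsilon\gamma_yZ_x].$$
The coefficient of $\gamma_x\gamma_y$ is therefore $\varepsilon c_xA_{yx}$. By (8) with $f=0$, this monomial is the leading term of $p_\sigma$ at general interior points of $C_\sigma$, so its coefficient is nonzero. By (7), along the corresponding curves,
$$\Delta\sim c_xA_{yx}\gamma_y\gamma_z.$$
The product of the six numbers $c_xA_{yx}$ is $-(c_1c_2c_3A_{12}A_{13}A_{23})^2<0$. Hence they do not all have the same sign.

*Step 4: $\Delta$ has one sign.* Apply Cauchy–Binet to the second condition in (3). This expresses $\Delta$ as a combination of the $p_J$ with coefficients continuous on $\Omega$, so $\Delta$ is continuous.

The variance bound makes every $p_J/\Delta$ locally bounded in $\Omega$. Each zero of $\Delta$ is therefore a common zero of the $p_J$. Ternary forms without a common factor have finitely many common projective zeros, and an open triangle with finitely many points removed is connected. So $\Delta$ cannot change sign, contradicting Step 3. ∎

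**Completing the proof.** Since $f$ is convex and positively homogeneous with integer gradients,
$$f(\theta)=\max_{\alpha\in Q}\langle\alpha,\theta\rangle$$
for a lattice polytope $Q$. By (9), every $\alpha\in Q$ is nonnegative and has coordinate sum $r-m+1$.

Let $\theta^0$ be general, with a single tie on a triple $B$. By Lemmas 3 and 4, $u\mapsto f(\theta^0+u)$ is, near $0$, the sum of a convex function and a convex nonlinear profile. So it is not affine, and the face of $Q$ maximizing $\theta^0$ has two distinct vertices $\beta,\beta'$.

Their difference $z$ is an integer vector with sum zero. It is orthogonal to the general point $\theta^0$, so it is supported on $B$. Hence
$$\sum_{\{i,j\}\subset B}|z_i-z_j|=2(\max_Bz-\min_Bz)\ge4.\tag{11}$$
Because $Q$ has finitely many vertices, passing to a limit gives such a pair also when $\theta^0$ has this single tie but is not general.

For each ranking $\sigma$, define $\theta^\sigma$ by $\theta^\sigma_{\sigma_k}=-k$, and choose a maximizer $\alpha^\sigma\in Q$. Let $\nu_k$ be the average of $\alpha^\sigma_{\sigma_k}$ over all $\sigma$.

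Fix $k\le m-2$, and consider six rankings that differ only in positions $k,k+1,k+2$. They satisfy $\theta^\sigma=\theta^0+e_i-e_j$, where $i=\sigma_k$, $j=\sigma_{k+2}$, and $\theta^0$ is a common point with a triple tie. Since $\alpha^\sigma$ maximizes $\theta^\sigma$ and $\beta,\beta'$ maximize $\theta^0$,
$$\alpha^\sigma_i-\alpha^\sigma_j\ge\max\{\beta_i-\beta_j,\ \beta'_i-\beta'_j\}.$$
Over the six ordered pairs $(i,j)$, the right sides add up to the sum in (11). Therefore $\nu_k-\nu_{k+2}\ge2/3$. As $\nu\ge0$, we get $\nu_k\ge\frac23\lfloor(m-k)/2\rfloor$, and
$$r-m+1=\sum_k\nu_k\ge\frac23\left\lfloor\frac{(m-1)^2}4\right\rfloor\ge\frac{m(m-2)}6.$$
This is $r\ge r_m$. Finally, $r_m/(m-1)>(m+4)/6$ for $m\ge3$. ∎

### A.2 Proof of Corollary 1

Let $\mathcal Z$ be the set of vectors $p=(p_J)$ with the following properties:

- The entries are homogeneous polynomials of a common degree below $r_m$, and their coefficients have total norm one.
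- At each $\gamma\in\Omega$, the vector $p(\gamma)$ is either zero or the Plücker vector of an $(m-1)$-dimensional space of mean-zero functions.

This is a finite union of compact semialgebraic sets.

Let $s(\gamma)$ be the exterior product of the scores $s_{e_1},\dots,s_{e_{m-1}}$, and use the inner product induced by $L^2(\Pr)$. Let $H(\kappa)$ be the infimum of those $H$ for which some $p\in\mathcal Z$ satisfies
$$\|p\|^2\|s\|^2\le H\langle p,s\rangle^2\quad\text{on }\Omega_\kappa.\tag{12}$$
The top-1 breaking shows that $H(\kappa)$ is finite. It is at least 1 and nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem [3].

The ratio $\langle p,s\rangle^2/(\|p\|^2\|s\|^2)$ is the product of the squared cosines of the principal angles between the two spaces. The smallest squared cosine is the reciprocal of the loss. So a system as in the corollary, with loss at most $L$ almost everywhere on $\Omega_\kappa$, gives $H(\kappa)\le L^{m-1}$.

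Suppose $H$ were bounded. By compactness, a single $p\in\mathcal Z$ would satisfy (12) on all of $\Omega$ with a finite constant. Its spaces depend rationally on $\gamma$ and have bounded loss wherever $p\ne0$. The construction at the start of A.1 would then give an admissible family of degree below $r_m$, which is impossible.

Hence $H(\kappa)\to\infty$. A semialgebraic function of one variable that tends to infinity is asymptotic to a constant times a positive power [3]. The corollary follows. ∎

### A.3 Proof of Proposition 1

Let
$$\mathcal A(v)=\sum_{i<j}\frac{\gamma_i\gamma_j}{(\gamma_i+\gamma_j)^2}(v_i-v_j)^2.$$
The earlier of $i$ and $j$ is chosen at exactly one stage, so
$$E\sum_k\mathbf 1\{i,j\in S_k\}\frac{\gamma_i+\gamma_j}{\gamma(S_k)}=1.$$
Combining this with (1) and $\gamma(S_k)\ge\gamma_i+\gamma_j$ gives
$$\|s_v\|^2\le\mathcal A(v).\tag{13}$$

The function $h=\sum_{i<j}(v_i-v_j)(X_{ij}-EX_{ij})$ lies in $V_\gamma$, and $E[hs_v]=\mathcal A(v)$. Comparisons of disjoint pairs are independent, as also used in [8], because a PL ranking sorts independent exponential variables. The pairs can be split into at most $m$ matchings, so Cauchy–Schwarz gives $Eh^2\le m\mathcal A(v)$. Thus
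$$\|\Pi_\gamma s_v\|^2\ge\frac{E[hs_v]^2}{Eh^2}\ge\frac{\mathcal A(v)}m\ge\frac{\|s_v\|^2}m.\qquad∎$$

### A.4 Proof of Theorem 2

Constants may depend on $m,a,b$. It suffices to treat one of the finitely many orders of the parameters, so relabel to have $\gamma_1\ge\dots\ge\gamma_m$. We use only that $(a,b)$ has a density and that
$$(a^k_i-a^k_j)^2+b^k_j-b^k_i>0\qquad(i\ne j).\tag{14}$$

Let $x_k=\gamma_{k+1}/\gamma_k$, and let $v^l$ be the indicator of $[l]$. Modulo constants, write $v=\sum_{l<m}y_lv^l/\sqrt{x_l}$. By (13),
$$\|s_v\|^2\le C|y|^2.\tag{15}$$

**Variances.** Given the first $k-1$ choices, each coordinate of $g^k$ has the form $\gamma(S_k)s_{w,k}$, where $w_j$ is the corresponding coordinate of $\phi_k(T_{k-1}+j)$. So $g^k$ has mean zero, and (1) applies.

Since $\gamma(S_t)\ge\gamma_t$ at every stage $t$,
$$\Pr(T_{k-1}=R)\le(k-1)!\,\frac{\prod_{i\in R}\gamma_i}{\gamma_1\cdots\gamma_{k-1}}.\tag{16}$$
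A product of $k+1$ distinct parameters is at most $\gamma_1\cdots\gamma_{k+1}$. Therefore (1) and (16) give
$$E|g^k|^2\le C\gamma_k\gamma_{k+1}.\tag{17}$$

**The normalized Jacobian.** Put $c(R,i,j)=\Pr(T_{|R|}=R)\,\gamma_i\gamma_j/\gamma([m]\setminus R)$. By (1), $E[g^ks_v]/\sqrt{\gamma_k\gamma_{k+1}}=\sum_lN_{kl}y_l$, where
$$N_{kl}=\frac1{\gamma_k\sqrt{x_kx_l}}\sum_{|R|=k-1}\ \sum_{\substack{i\le l<j\\ i,j\notin R}}c(R,i,j)\,[\phi_k(R+i)-\phi_k(R+j)]\in\mathbb R^2.$$
For a term of this sum, put $T=R+j$. By (16),
$$\frac{c(R,i,j)}{\gamma_k}\le C\,\frac{\prod_{t\in T}\gamma_t}{\gamma_1\cdots\gamma_k}=C\prod_{t<m}x_t^{\min(t,k)-|T\cap[t]|}.\tag{18}$$
The $k$-set $T$ omits $i\le l$ and contains $j>l$. So the exponent of $x_t$ is at least one for every $t$ between $k$ and $l$, endpoints included. It follows that $N$ is bounded. It also follows that, for $k\ne l$, $N_{kl}\to0$ whenever one of these $x_t$ tends to zero.

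We claim that, for almost every $(a,b)$, the least singular value of $N$ is bounded away from zero. Otherwise there is a sequence of parameters and unit vectors $y$ with $Ny\to0$. Pass to a subsequence with $x\to x^*$ and $y\to y^*$. Cut $[m]$ into intervals at the indices where $x^*_k=0$. We show that $y^*=0$, which is a contradiction.

**A cut.** Suppose $x^*_k=0$. Then $N_{kl}\to0$ for $l\ne k$. By (18), the terms of $N_{kk}$ with $R\not\subset[k]$ also vanish. Each remaining term is a nonnegative multiple of
$$\phi_k([k])-\phi_k([k]-i+j).$$
The inner product of this vector with $(2a^k([k]),-1)$ is the positive number in (14). The term with $R=[k-1]$, $i=k$ and $j=k+1$ has coefficient at least $m^{-k}$. So $N_{kk}$ stays away from zero, and $y^*_k=0$.

**An interval.** Let $B$ be an interval of size $s\ge2$, let $K$ be its $s-1$ internal gaps, and let $U$ be the set of earlier alternatives. After rescaling, $\gamma_B$ converges to a positive vector $\xi$. Define $w=\sum_{l\in K}y^*_lv^l/\sqrt{x^*_l}$ on $B$.

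Fix $k\in K$. By (18), the only terms that survive in row $k$ have $l\in K$, $i,j\in B$, and $R=U\cup R'$ with $R'\subset B$. Let $c^B$ denote $c$ for PL on $B$ with parameter $\xi$. In the limit, $Ny\to0$ gives
$$\sum_{|R'|=k-1-|U|}\ \sum_{\{i,j\}\subseteq B\setminus R'}c^B(R',i,j)\,[\phi_k(R+i)-\phi_k(R+j)]\,(w_i-w_j)=0.\tag{19}$$

Fix $\xi$ and a nonconstant $w$. Let $\mathcal L_k$ be the Laplacian on $B$ with edge weights $\sum_{R'}c^B(R',i,j)$. All these weights are positive, so $\mathcal L_kw\ne0$. The first coordinate of (19) says that $\langle a^k,\mathcal L_kw\rangle=0$. Given $a^k$, the second prescribes $\langle b^k,\mathcal L_kw\rangle$. Different positions use different coefficients, so these equations confine $(a,b)$ to a set of codimension $2(s-1)$.

Taking $\xi$ up to scale, and $w$ up to scale and additive constants, the pairs $(\xi,w)$ have dimension only $2s-3$. A semialgebraic family has dimension at most that of its base plus that of its largest fiber, and projection does not increase dimension [3]. Hence the $(a,b)$ for which (19) has a solution with nonconstant $w$ form a null set.

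There are finitely many pairs $(U,B)$, so we may exclude all these null sets in advance. Then $w$ is constant, and $y^*_l=0$ for all $l\in K$. This proves the claim.

**Conclusion.** By the claim, for each $\gamma$ and nonconstant $v$, some coordinate $h$ of some $g^k$ satisfies
$$E[hs_v]^2\ge\gamma_k\gamma_{k+1}|y|^2/C.$$
With (15) and (17), this bounds $\Lambda_g$ uniformly on $\Omega$.

Since $E[\partial_vg]=-E[gs_v]$, the claim also shows that the kernel of $E_\gamma P(d)$ is spanned by $\gamma$. So Step 2 of Algorithm 1 is consistent, and the weights in Step 3 converge to $1/(\gamma_k\gamma_{k+1})$. By the delta method, the asymptotic covariance of the output in the coordinates $y$ is
$$(N^TN)^{-1}N^T\Sigma N(N^TN)^{-1},$$
where $\Sigma$ is the covariance of the normalized moments $g^k/\sqrt{\gamma_k\gamma_{k+1}}$. By (17) and the claim, this matrix is at most a constant times the identity. By (15), the inverse Fisher information is at least a positive constant times the identity. ∎
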